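# On the Limits of Fast Incremental Expectation Maximization when the M-step Can Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Wai, Moulines and Lavielle (2019) proved that, on $n$ observations, incremental EM (iEM) finds an $\epsilon$-stationary point in $O(n/\epsilon)$ iterations, while their fast incremental EM (FIEM) needs only $O(n^{2/3}/\epsilon)$. The second bound, like its later refinements, requires a Lipschitz and non-degenerate M-step. In this paper, we determine how far that requirement can be relaxed. Non-degeneracy can be dropped, and jumps of size $O(\sqrt\epsilon)$ in the M-step are harmless. Larger jumps change the complexity. For jumps of constant size, FIEM with its best constant step size needs $\widetilde\Theta(n^{2/3}\epsilon^{-4/3}+\epsilon^{-2})$ iterations in the worst case, whereas the bound for iEM is unaffected. The two methods therefore exchange ranks at $\epsilon\approx1/n$. The lower bound $\epsilon^{-2}$ comes from a model in which the control variate of FIEM sustains its own noise.

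## 1 Introduction

Fitting a latent variable model to observations $y_1,\dots,y_n$ usually means solving

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log\int f(z,y_i;\theta)\,\mu(dz),$$

where $R$ is a penalty. We take the complete data likelihood from a curved exponential family,

$$f(z,y;\theta)=h(z,y)\exp\big(\langle S(z,y),\phi(\theta)\rangle-\psi(\theta)\big),\qquad S(z,y)\in\mathbb R^d .$$

Put $\Psi=R+\psi$, $A_i(\varphi)=\log\int h(z,y_i)e^{\langle S(z,y_i),\varphi\rangle}\mu(dz)$ and $A=\frac1n\sum_iA_i$, so that $\mathcal L=\Psi-A\circ\phi$. The EM algorithm alternates two maps:

$$\textsf{E-step: }\ \bar s(\theta)=\frac1n\sum_is_i(\theta),\qquad\qquad \textsf{M-step: }\ \bar\theta(s)\in\operatorname*{argmin}_{\theta\in\Theta}\{\Psi(\theta)-\langle s,\phi(\theta)\rangle\}.$$

Here $s_i(\theta)=\nabla A_i(\phi(\theta))$ is the posterior mean of $S(z,y_i)$.

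Karimi et al. (2019) analyzed incremental versions of EM from two viewpoints. They treated the iEM method of Neal and Hinton (1998) as a majorization-minimization (MM) method, and FIEM as a scaled gradient method with scaling matrix $B(s)=\nabla(\phi\circ\bar\theta)(s)$. The second viewpoint gives the better rate, but it needs $\bar\theta$ to be Lipschitz and $B$ to be uniformly positive definite (their H4 and H5).

These conditions are restrictive. The rank of $B$ is at most the dimension of $\theta$, so H5 excludes every family with fewer parameters than statistics. Constraints on norm, rank or sparsity typically make $\bar\theta$ discontinuous. The constant in the iEM bound involves neither condition. This paper asks whether FIEM keeps its advantage without them. Our contributions are as follows.

- We extend the MM viewpoint to FIEM. If the M-step is Lipschitz up to jumps of size $D$, then $K$ iterations give a mean squared residual of order
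$$\frac{n^{2/3}}{K}+\frac{\sqrt{nD}}{K^{3/4}}+\frac{D}{\sqrt K}.$$
For $D=0$ this is the known rate, now without H5.
- We show that no constant step size removes either new term. The lower bound matches the second term up to a constant and the third up to logarithms.
- We conclude that, for $D=1$, FIEM has the better worst-case guarantee only during the first $n$ or so passes over the data. After that its worst-case rate is $1/\sqrt K$ up to logarithms, while iEM keeps the rate $n/K$.

**Prior Work** Fort, Gach and Moulines (2021) sharpened the constants for FIEM and added the bound $O(\sqrt n/\epsilon^{3/2})$. SPIDER-EM (Fort, Moulines and Wai, 2020) needs $O(n+\sqrt n/\epsilon)$ conditional expectations. Both analyses assume two-sided bounds on the spectrum of $B$. Kunstner, Kumar and Schmidt (2021) obtained rates for batch EM without such constants.

EM is also a difference-of-convex algorithm. Stochastic versions of that algorithm were analyzed by Le Thi et al. (2022), Nguyen et al. (2025) and Chayti and Jaggi (2025). They assume strong convexity, which can be enforced by a proximal term at the price of changing the M-step. The last paper also exhibits a noise floor for a method without variance reduction. Oracle lower bounds for finite sums (Fang et al., 2018; Peng, Tang and Jia, 2026) are of order $\sqrt n/\epsilon$ and cannot rank FIEM against iEM. We know of no earlier lower bound that places FIEM behind iEM.

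Our upper bound combines averaged surrogates, as in Mairal (2013), with the variance recursion of Reddi et al. (2016). Our last example gives a coordinate to each possible record of the sampling history. This is in the spirit of the overfitting examples of Shalev-Shwartz et al. (2009) and Amir, Koren and Livni (2021).

## 2 Incremental EM Methods

Both methods start from $\theta_0$ and $\hat s_0=\bar s(\theta_0)$. At iteration $k$ they hold a table whose $i$th entry is $s_i(\theta_{t_i^k})$, with $t_i^0=0$. Let $(i_k,j_k)_{k\ge0}$ be independent uniform indices in $[n]=\{1,\dots,n\}$. Entry $j_k$ is refreshed: $t^{k+1}_{j_k}=k$, and the other times are unchanged. The statistic is updated by

$$\begin{aligned}
\text{(iEM)}\quad&\hat s_{k+1}=\tfrac1n\textstyle\sum_is_i(\theta_{t_i^{k+1}}),\\
\text{(FIEM)}\quad&\hat s_{k+1}=(1-\gamma)\hat s_k+\gamma\mathcal S_k,\qquad \mathcal S_k=\tfrac1n\textstyle\sum_is_i(\theta_{t_i^k})+s_{i_k}(\theta_k)-s_{i_k}(\theta_{t_{i_k}^k}),
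\end{aligned}$$

and then $\theta_{k+1}=\bar\theta(\hat s_{k+1})$. The step size $\gamma\in(0,1]$ is constant, and we write $q=1-\gamma$. The noise $\xi_k=\mathcal S_k-\bar s(\theta_k)$ is a martingale difference, even conditionally on the whole sequence $(j_k)$. Note that $\xi_0=0$ and $\hat s_1=\hat s_0$.

We measure stationarity by

$$\mathcal R_K=\frac1K\sum_{k=1}^K\mathbb E\|G_k\|^2,\qquad G_k=\hat s_k-\bar s(\theta_k),$$

and call a uniformly chosen iterate $\epsilon$-stationary if $\mathcal R_K\le\epsilon$. If $\theta_k$ is interior and the model is differentiable, then $\nabla\mathcal L(\theta_k)=J_\phi(\theta_k)^\top G_k$, where $J_\phi$ is the Jacobian. In all our lower bounds, $G_k$ is exactly the gradient.

### 2.1 Example: Estimating a Direction

Let $y=z\,\phi(\theta)+\text{noise}$, where $\phi(\theta)=(\cos\theta,\sin\theta)$, $z$ is a hidden uniform sign, and the noise is standard Gaussian. Take $R=0$. Then $S(z,y)=zy$ and $\phi(\bar\theta(s))=s/\|s\|$. The matrix $B(s)$ has rank one and the M-step is discontinuous at the origin. The scaled gradient analysis does not apply to this model, but the assumptions below do.

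## 3 Global Convergence when the M-step Can Jump

All proofs are in the appendices. Assume that the M-step has a solution and that $\Delta=\mathcal L(\theta_0)-\inf\mathcal L$ is finite. The error of the usual EM surrogate for observation $i$ is

$$e_i(\theta;\theta')=A_i(\phi(\theta))-A_i(\phi(\theta'))-\langle s_i(\theta'),\phi(\theta)-\phi(\theta')\rangle .$$

It is the Kullback–Leibler divergence between the posteriors at $\theta'$ and $\theta$. Write $e=\frac1n\sum_ie_i$.

**HE.** For all $i,\theta,\theta'$, we have $\|s_i(\theta)-s_i(\theta')\|^2\le2L\,e_i(\theta;\theta')$.

By Pinsker's inequality, HE holds if each set $\{S(z,y_i)\}_z$ has diameter at most $2\sqrt L$. It also holds if $\nabla^2A_i\preceq LI$ on $\mathbb R^d$.

**HM.** There is a $\upsilon$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ such that $\|\phi(\bar\theta(s))-T(s)\|\le D$ at every statistic $s$ that the algorithm can reach.

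We call $D$ the *jump size*. A Lipschitz map $\phi\circ\bar\theta$ has $D=0$. If $\|\phi\|\le D$, every M-step satisfies HM with $T=0$. The example of Section 2.1 has $L=\max_i\|y_i\|^2$ and $D=1$.

Under HE alone, the argument of Karimi et al., recalled in Appendix A, gives

$$\mathcal R_K\le 2Ln\Delta/K\qquad\text{for iEM}.\tag{1}$$

### 3.1 FIEM as a Perturbed MM Method

For $k\ge1$, let $w_{k0}=q^{k-1}$ and $w_{ku}=\gamma q^{k-1-u}$ for $1\le u<k$. These weights sum to one, and

$$\hat s_k=m_k+N_k,\qquad m_k=\sum_{u<k}w_{ku}\bar s(\theta_u),\qquad N_k=\sum_{u<k}w_{ku}\xi_u .$$

Thus $\theta_k$ minimizes an average of majorizing functions, tilted by the noise $N_k$. Define

$$\mathcal E_k=\mathbb E\sum_{u<k}w_{ku}e(\theta_k;\theta_u),\qquad I_k=\mathbb E\langle N_k,\phi(\theta_k)\rangle,\qquad \nu_k=\mathbb E\|N_k\|^2 .$$

For a real sequence $z$, write $\Sigma(z)=\gamma\sum_{k=1}^{K-1}z_k+z_K$. The first lemma says that descent can fail only through the correlation between the noise and the M-step.

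**Lemma 1.** *For FIEM, $\Sigma(\mathcal E)\le\Delta+\Sigma(I)$.*

The surrogate error in turn controls the noise.

**Lemma 2.** *Assume HE and let $\kappa=\gamma(1+\gamma^2n^2)$. Then $\Sigma(\nu)\le16L\kappa\,\Sigma(\mathcal E)$.*

**Theorem 1.** *Assume HE and HM. If $\gamma K\ge1$ and $\kappa\le 2^{-10}(1+\upsilon L)^{-2}$, then FIEM satisfies*

$$\mathcal R_K\le\frac{10L\Delta}{\gamma K}+320L^2D^2\,(\gamma+\gamma^3n^2).$$

### 3.2 Matching Lower Bounds

The last term of Theorem 1 does not decay with $K$. Variance reduction is meant to remove such terms, but here it cannot.

Fix a large absolute constant $C_\star$. Let $\mathcal C(n,D)$ be the class of models and starting points with $n$ observations, in any dimension, that satisfy HE and HM with jump size $D$ and $L,\upsilon,\Delta\le C_\star$. The best guarantee for FIEM is

$$\mathcal R^\star=\inf_{\gamma\in(0,1]}\ \sup_{\mathcal C(n,D)}\mathcal R_K .$$

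Call a model *regular* if $\Theta$ is bounded, open and convex, $\phi(\theta)=\theta$, $R$ is smooth and convex, and $\bar\theta$ is smooth with positive definite Jacobian. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.** *Let $K\ge n\ge C\log^4(eK)$ and $n^{1/3}K^{-1/2}\le D\le1$.*

- *If $K\le n^2/D^2$, then*
$$c\,\frac{\sqrt{nD}}{K^{3/4}}\le\mathcal R^\star\le C\,\frac{\sqrt{nD}}{K^{3/4}}.$$
- *If $K\ge n^2/D^2$, then*
$$\frac{c}{\log^6K}\,\frac{D}{\sqrt K}\le\mathcal R^\star\le C\,\frac{D}{\sqrt K}.$$

*The lower bounds hold even when the supremum is restricted to regular models.*

For $D\le n^{1/3}K^{-1/2}$, Theorem 1 with $\gamma=cn^{-2/3}$ gives the rate $n^{2/3}/K$ of Karimi et al. Theorem 2 shows that this threshold on $D$ is sharp. At $K=n^{2/3}/\epsilon$ it reads $D\le\sqrt\epsilon$.

**Comparing iEM and FIEM** For $D=1$, and in the range covered by Theorem 2, the iteration complexities are as follows.

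| Accuracy | iEM | FIEM, best step size |
|---|---|---|
| $\epsilon\ge1/n$ | $O(n/\epsilon)$ | $\Theta(n^{2/3}/\epsilon^{4/3})$ |
| $\epsilon\le1/n$ | $O(n/\epsilon)$ | $\widetilde\Theta(1/\epsilon^2)$ |

At high accuracy, FIEM is slower in the worst case by a factor $\widetilde\Omega(1/(n\epsilon))$. The cause is its control variate, which puts negative weights on old statistics. An M-step that can jump is able to exploit these weights. The iEM method uses only nonnegative weights.

## 4 Worst-Case Examples

Throughout this section, $K\ge n\ge C\log^4(eK)$ and $0<D\le1$. It is convenient to prescribe the M-step directly. A *skeleton* consists of:

- log-Laplace transforms $A_1,\dots,A_n$, finite on $\mathbb R^d$;
- a function $F=F_0+F_1$, where $F_0$ is a maximum of finitely many affine functions with slopes of norm at most $D$, and $F_1$ is a sum, over coordinates, of convex quadratic or Huber functions with curvature at most $\upsilon$;
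- a point $\theta_0$ in the interior of the domain of the convex conjugate $F^*$.

We set $\phi(\theta)=\theta$, $\Psi=F^*$ and $\bar\theta=\nabla F$.

We always perturb the constant terms in $F_0$, by as little as we wish, so that no two affine pieces tie during the first $K$ iterations. This is possible because the statistics generated by all index sequences and all choices of pieces form a finite set that does not depend on those constants.

**Lemma 3.** *Fix $\gamma$ and $K$. Suppose that a skeleton satisfies HE on a neighborhood of $\operatorname{dom}F^*$, and that $F$ is quadratic near every reachable statistic. Then there is a regular latent variable model with the same $L$ and $D$ whose constants $\upsilon,\Delta$, and whose residuals $G_1,\dots,G_K$ along every index sequence, are as close as we wish to those of the skeleton, or smaller in the case of $\Delta$.*

So it suffices to give skeletons. Each proposition below asserts the existence of a regular model in $\mathcal C(n,D)$ on which FIEM behaves as stated.

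### 4.1 Small and Large Step Sizes

Linear Gaussian models dispose of the extreme step sizes.

**Proposition 1.** *For every $\gamma$, some model has $\mathcal R_K\ge c\min\{1,1/(\gamma K)\}$.*

**Proposition 2.** *If $\gamma\ge n^{-1/2}/50$, some model has $\mathcal R_K\ge c$.*

### 4.2 A Model that Amplifies the Noise

Let $8/n\le\gamma\le n^{-1/2}/50$ and $K\le n^2/D^2$. For a small absolute constant $c_1$, set

$$p=\lceil1/\gamma\rceil,\quad \delta=\frac1{\gamma K},\quad r=n\sqrt{\gamma/K},\quad b=c_1D\sqrt\gamma,\quad a^2=\min\{1,c_1\gamma r/b\}.$$

Note that $b\le c_1r$. Form $p$ groups of $2\lfloor n/(2p)\rfloor$ observations, so that each group is a fraction $\pi\in[\gamma/4,\gamma]$ of the data. Let $l(i)$ be the group of $i$, and choose signs $\sigma_i=\pm1$ that are balanced within each group. Leftover observations get $\sigma_i=0$. For $\theta=(x,\eta,v)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, put

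$$A_i=\tfrac12(x+\sigma_i\eta_{l(i)})^2+\tfrac12\|v\|^2,\qquad F(s)=\max_{\eta\in\{\pm b\}^p}\langle\eta,s^\eta+as^v\rangle+\tfrac{1-\delta}2(s^x)^2+\tfrac18\|s^v\|^2,$$

and $\theta_0=(\sqrt{\gamma K},0,0)$.

The coordinate $x$ descends a gentle slope and moves by about $r$ per pass. This makes the table stale and feeds noise into $s^\eta$. The noise flips the signs of $\eta$, and $v$ never catches up with them.

**Proposition 3.** *This model has $\mathcal R_K\ge c\min\{D^2,\ D\gamma n/\sqrt K\}$.*

### 4.3 A Model in which the Noise Sustains Itself

Let $1/K\le\gamma\le n^{-1/2}$. For a large absolute constant $C_0$, set

$$\ell=\lceil C_0\log K\rceil,\qquad M=n+\lceil13/\gamma\rceil,\qquad\rho=\frac{D}{101\,\ell^3\sqrt M},\qquad\beta=100\rho\ell^3 .$$

Define increasing finite sets by $\mathcal P_0=\{*\}$ and

$$\mathcal P_{m+1}=\{*\}\cup\{P\subset\mathcal P_m\times[n]:|P|\le M\}.$$

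Elements $P$ of $\mathcal P_K$ are *labels*, and pairs $\omega=(P,i)$ are *cells*. Every label other than $*$ is a set of cells of earlier labels. The parameter has a coordinate $x_P$ for each label and a coordinate $\eta_\omega$ for each cell. With one binary latent variable per cell, take

$$A_i(\theta)=\sum_P\log\Big(1+\rho^2\exp\Big(\frac{x_P+\eta_{(P,i)}}\rho-\ell\Big)\Big).$$

Let $\theta^P$ have $x_P=\rho\ell$, $\eta_\omega=-\beta$ for $\omega\in P$, and all other coordinates zero. Here $*$ contains no cells. Start at $\theta_0=\theta^*$, and define

$$F(\hat s_0+X)=\max_P\{\langle X,\theta^P\rangle-c_P\}+\sum_jH(X_j).$$

The costs are $c_*=7\rho^2\ell$ and $c_P=\beta\gamma\rho|P|/5$ for $P\ne*$. The Huber function $H$ equals $t^2/200$ for $|t|\le3\rho$.

The M-step selects, roughly, the set of cells on which the control variate has left a negative weight. A new such cell forces a label that has never been used. Statistics stored under that label soon become stale, and drawing one of them creates another negative weight.

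**Proposition 4.** *In this model, with probability at least $1-1/K$,*

$$\min_{1\le k\le K}\|\nabla\mathcal L(\theta_k)\|^2\ge\frac{c\,D^2\min\{\gamma,1/n\}}{\log^6K}.$$

In this example, returning the best iterate would not help.

## 5 Conclusion

This paper determines the worst-case effect of jumps in the M-step on FIEM. The $n^{2/3}/\epsilon$ complexity extends to curved families and to jumps of order $\sqrt\epsilon$, and no further. With jumps of constant size, iEM has the better worst-case complexity at high accuracy.

The lower bounds concern FIEM with a constant step size and an exact M-step. They are not oracle bounds, and they do not cover other variance reduction schemes. The examples depend on $n$, $K$ and $\gamma$, and the last one has a very large dimension. They satisfy HE with $L\le3$, but their statistics are not bounded by an absolute constant. We do not determine the rates under that extra restriction or in fixed dimension.

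## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- E. M. Chayti, M. Jaggi. Stochastic difference-of-convex optimization with momentum. arXiv:2510.17503, 2025.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- G. Fort, P. Gach, E. Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. *Statistics and Computing*, 2021.
- G. Fort, E. Moulines, H.-T. Wai. A stochastic path-integrated differential estimator expectation maximization algorithm. NeurIPS, 2020.
- B. Karimi, H.-T. Wai, E. Moulines, M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. NeurIPS, 2019.
- F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. AISTATS, 2021.
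- H. A. Le Thi, H. P. H. Luu, H. M. Le, T. Pham Dinh. Stochastic DCA with variance reduction and applications in machine learning. *JMLR*, 2022.
- J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. NeurIPS, 2013.
- R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. *Learning in Graphical Models*, 1998.
- A. D. Nguyen, A. Yurtsever, S. Sra, K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- S. Reddi, S. Sra, B. Póczos, A. Smola. Fast incremental method for smooth nonconvex optimization. CDC, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

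## A Proof of (1) and Lemma 1

For iEM, $\theta_k$ minimizes $\mathcal L+\frac1n\sum_ie_i(\cdot\,;\theta_{t_i^k})$. The minimum is at most $\mathcal L(\theta_0)$ at $k=1$ and is never below $\inf\mathcal L$. Step $k$ lowers it by at least $\frac1ne_{j_k}(\theta_k;\theta_{t_{j_k}^k})$. By HE and Jensen's inequality, this decrease has conditional mean at least $\|G_k\|^2/(2Ln)$. Summing gives (1).

For FIEM we use the following fact, which follows by summation:

$$z_{k+1}\le qz_k+\gamma z'_k\ \text{ and }\ z'\ge0\quad\Longrightarrow\quad\Sigma(z)\le z_1+\Sigma(z').\tag{2}$$

Define

$$U_k(\theta)=\sum_{u<k}w_{ku}\big\{\mathcal L(\theta)+e(\theta;\theta_u)-\langle\xi_u,\phi(\theta)-\phi(\theta_u)\rangle\big\}.$$

Up to a constant, $U_k=\Psi-\langle\hat s_k,\phi\rangle$. So its minimum is $W_k=U_k(\theta_k)$. Hence $W_1\le U_1(\theta_0)=\mathcal L(\theta_0)$ and

$$W_{k+1}\le U_{k+1}(\theta_k)=qW_k+\gamma\mathcal L(\theta_k).$$

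Apply (2) with $z_k=\mathbb EW_k-\inf\mathcal L$ and $z'_k=\mathbb E\mathcal L(\theta_k)-\inf\mathcal L$. Since $\mathbb E\langle\xi_u,\phi(\theta_u)\rangle=0$, we have $z=z'+\mathcal E-I$, and the lemma follows. ∎

## B Proof of Lemma 2

Let $m_{k,i}=\sum_uw_{ku}s_i(\theta_u)$ and $d_{k,i}=s_i(\theta_k)-m_{k,i}$, so that $m_{k+1,i}=m_{k,i}+\gamma d_{k,i}$. By Jensen's inequality and HE,

$$\mathbb E\|\bar s(\theta_k)-m_k\|^2\le\delta_k:=\frac1n\sum_i\mathbb E\|d_{k,i}\|^2\le2L\mathcal E_k.\tag{3}$$

Put $Q_k=\frac1n\sum_i\mathbb E\|m_{k,i}-s_i(\theta_{t_i^k})\|^2$, so that $Q_1=0$. If $j_k=i$, the $i$th difference becomes $-qd_{k,i}$. Otherwise it increases by $\gamma d_{k,i}$. Young's inequality gives

$$Q_{k+1}\le\frac{\delta_k}n+\Big(1-\frac1n\Big)\Big[\Big(1+\frac1{2n}\Big)Q_k+(1+2n)\gamma^2\delta_k\Big]\le\Big(1-\frac1{2n}\Big)Q_k+\Big(\frac1n+2n\gamma^2\Big)\delta_k .$$

Therefore $\sum_{k<K}Q_k\le(2+4\gamma^2n^2)\sum_{k<K}\delta_k$.

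A variance is at most the second moment, so $\mathbb E\|\xi_k\|^2\le2\delta_k+2Q_k$. Summing $\nu_{k+1}\le q\nu_k+\gamma^2\mathbb E\|\xi_k\|^2$ from $\nu_1=0$ yields

$$\Sigma(\nu)\le\gamma^2(6+8\gamma^2n^2)\sum_{k<K}\delta_k\le16L\kappa\,\Sigma(\mathcal E).\qquad∎$$

## C Proof of Theorem 1

Let $J_k=\mathbb E\langle N_k,T(m_k)\rangle$. By HM,

$$I_k\le D\sqrt{\nu_k}+\upsilon\nu_k+J_k .$$

The vector $m_{k+1}=m_k+\gamma(\bar s(\theta_k)-m_k)$ is known before $i_k$ is drawn. With (3), this gives

$$J_{k+1}=q\,\mathbb E\langle N_k,T(m_{k+1})\rangle\le qJ_k+\gamma\upsilon\sqrt{2L\mathcal E_k\nu_k}.$$

Since $J_1=0$, (2) and Cauchy–Schwarz give $\Sigma(J)\le\upsilon\sqrt{2L\Sigma(\mathcal E)\Sigma(\nu)}$. Lemmas 1 and 2 now imply

$$\Sigma(\mathcal E)\le\Delta+4D\sqrt{L\kappa\,\Sigma(1)\,\Sigma(\mathcal E)}+\upsilon L\big(16\kappa+\sqrt{32\kappa}\big)\Sigma(\mathcal E).$$

The last term is at most $\Sigma(\mathcal E)/4$ by the condition on $\kappa$. The middle term is at most $\Sigma(\mathcal E)/4+16LD^2\kappa\Sigma(1)$, and $\Sigma(1)\le2\gamma K$. Hence $\Sigma(\mathcal E)\le2\Delta+64LD^2\kappa\gamma K$.

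Finally, (3) gives $\mathbb E\|G_k\|^2\le2\nu_k+4L\mathcal E_k$. So $\gamma K\mathcal R_K\le(32\kappa+4)L\Sigma(\mathcal E)\le5L\Sigma(\mathcal E)$. ∎

## D Proof of Theorem 2

For the upper bounds, apply Theorem 1 with $\gamma=c(nD)^{-1/2}K^{-1/4}$ in the first case and $\gamma=c/(D\sqrt K)$ in the second. In both cases $1/K\le\gamma\le cn^{-2/3}$, so its hypotheses hold.

For the first lower bound, put $\epsilon_\star=\sqrt{nD}\,K^{-3/4}$. The hypotheses give $\epsilon_\star\le\min\{D^2,n/K\}$. Proposition 1 handles $\gamma\le8/n$, and Proposition 2 handles $\gamma\ge n^{-1/2}/50$. For the remaining $\gamma$, the product of $1/(\gamma K)$ and $D\gamma n/\sqrt K$ is $\epsilon_\star^2$. So Proposition 1 or Proposition 3 gives $\mathcal R_K\ge c\epsilon_\star$.

For the second lower bound, Proposition 1 handles $\gamma\le1/(D\sqrt K)$. Otherwise $\min\{\gamma,1/n\}\ge1/(D\sqrt K)$, and Proposition 4 or Proposition 2 applies. ∎

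## E Proof of Lemma 3

*Smoothing.* Since $\theta_0$ is interior to $\operatorname{dom}F^*$, it is a subgradient of $F$ at some point. Take a large cube containing that point and all reachable statistics in its interior. Replace each quadratic in $F_1$ by a Huber function that agrees with it on the cube. Now $F$ is Lipschitz and $F^*$ has not decreased. The trajectories and $F^*(\theta_0)$ are unchanged, and $\theta_0$ is still interior if the cube is large enough.

Convolve $F$ with a smooth even probability density supported in the ball of radius $\tau$, and add $\tau\sqrt{1+\|s\|^2}$. The result $F_\tau$ has a bounded gradient and a bounded, positive definite Hessian. By Legendre duality (Rockafellar, 1970, Theorem 26.5), $\nabla F_\tau$ maps $\mathbb R^d$ bijectively onto the bounded open convex set $\Theta=\operatorname{int}\operatorname{dom}F_\tau^*$. On that set $\Psi=F_\tau^*$ is smooth and strongly convex.

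Conjugating $F\le F_\tau\le F+\tau\|\cdot\|+O(\tau)$ gives

$$\min_{\|u\|\le\tau}F^*(\theta+u)-O(\tau)\le\Psi(\theta)\le F^*(\theta).$$

Thus $\Theta$ contains $\theta_0$ and lies within distance $\tau$ of $\operatorname{dom}F^*$. So HE persists for small $\tau$, and $\Delta$ grows by at most $O(\tau)$. The gradient of the smoothed $F_0$ has norm at most $D$, and the rest of $\nabla F_\tau$ is $(\upsilon+\tau)$-Lipschitz. Near the reachable statistics, $\nabla F_\tau\to\nabla F$ uniformly. Hence the finitely many trajectories converge as $\tau\to0$.

*The model.* Write $A_i(\theta)=\log\int e^{\langle S_i(z),\theta\rangle}\mu_i(dz)$. Let the observation take values in $\{0,\dots,n\}$, with data $y_i=i$. Give the value $i\ge1$ the statistic $S_i$ and the base measure $\tau'\mu_i$. Give the value $0$ the statistic $0$ and mass one. The log-normalizer is $\psi=\log(1+\tau'\sum_ie^{A_i})$. Its Hessian tends to zero uniformly on $\Theta$ as $\tau'\to0$. So $R=\Psi-\psi$ is smooth and convex for small $\tau'$. ∎

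## F Proofs of Propositions 1 and 2

Convex quadratic forms are log-Laplace transforms of Gaussian laws. We also use a consequence of Cauchy–Schwarz:

$$\operatorname{Var}\zeta\ge\tfrac12\mathbb E\zeta^2\qquad\text{if }\ \mathbb P(\zeta\ne0)\le\tfrac12.\tag{4}$$

**Proposition 1.** Take $A_i=\theta^2/2$, $F=s^2/4$ and $\theta_0=1$. Then $G_k=\theta_k$, and $\mathbb E\theta_k=\frac12(1-\gamma/2)^{k-1}\ge\frac14$ for $k\le1+1/\gamma$. ∎

**Proposition 2.** Give balanced signs $\sigma_i=\pm1$ to a fraction $\pi\in[10^{-7}/2,10^{-7}]$ of the observations. Let $A_i(x,v)=\frac12(x+\sigma_iv)^2$ for these, and $A_i=0$ for the others. With $\delta=1/(\gamma n)\le\frac12$, take

$$F(s)=\frac{1-\delta}{2\pi}(s^x)^2+\frac1{4\pi}(s^v)^2,\qquad\theta_0=(\sqrt{\gamma n},0).$$

Then $L=2$, $\upsilon=1/\pi$ and $\Delta\le1$. We have $x_1=(1-\delta)x_0$, $v_1=0$ and, for $k\ge1$,

$$x_{k+1}=\Big(1-\frac1n\Big)x_k+\frac{\gamma(1-\delta)}\pi\xi^x_k,\qquad v_{k+1}=\Big(1-\frac\gamma2\Big)v_k+\frac\gamma{2\pi}\xi_k^v,\qquad G_k^v=\pi v_k .$$

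Let $Z_{k,i}=(x+v)_k-(x+v)_{t_i^k}$, $V_k=\frac1n\sum_{\sigma_i=1}\mathbb EZ_{k,i}^2$ and $m=\lfloor n/4\rfloor$. By (4), for $\alpha,\alpha'\ge0$,

$$\mathbb E(\alpha\xi_u^x+\alpha'\xi_u^v)^2\ge\tfrac12(\alpha+\alpha')^2V_u.\tag{5}$$

The means satisfy $\mathbb EZ_{k+1,i}=(1-\frac1n)\mathbb EZ_{k,i}-\frac1n\mathbb Ex_k$, with $Z_{1,i}\le0$. Also $\mathbb Ex_k\ge x_0/4$ for $k\le2m$. Hence $V_k\ge c\pi\gamma n$ for $m\le k<2m$.

Now let $k\ge2m$ and condition on $(j_u)$. Then $Z_{k,i}$ is a function of $\theta_{t_i^k}$ plus orthogonal increments $\alpha_u\xi^x_u+\alpha_u'\xi_u^v$ for $t_i^k\le u<k$. Here $\alpha_u'\ge0$, and $\alpha_u\ge\gamma/(4\pi)$ for $u\ge k-m$. For such $u$, the event $\{t_i^k\le u\}$ is independent of $\xi_u$ and has probability at least $3/4$. So (5) gives

$$V_k\ge\frac{\gamma^2}{100\pi}\sum_{u=k-m}^{k-1}V_u\ge\min_{k-m\le u<k}V_u .$$

By induction, $V_k\ge c\pi\gamma n$ for all $k\ge m$. For $k\ge2m$, apply (5) to the last $\lceil1/\gamma\rceil\le m$ increments of $v_k$. This gives $\mathbb E(G^v_k)^2\ge c\pi\gamma^2n\ge c$. Since $K\ge n$, this covers at least half of the iterates. ∎

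## G Proof of Proposition 3

*Constants.* We have $L=2$ and $\upsilon=1$. The slopes of $F_0$ have norm at most $b\sqrt{2p}\le D$. Up to the tie-breaking perturbation, on $\{\|\eta\|_\infty\le b\}$,

$$\mathcal L=\frac{\delta x^2}{2(1-\delta)}+2\|v-a\eta\|^2-\frac\pi2\|\eta\|^2-\frac12\|v\|^2\ge-2pb^2 .$$

Hence $\Delta\le2$.

Write $\chi_k=\hat s_k^v$. Then $x_1=(1-\delta)x_0$ and, for $k\ge1$,

$$x_{k+1}=(1-1/K)x_k+\gamma(1-\delta)\xi_k^x,\qquad v_k=a\eta_k+\chi_k/4,\qquad\chi_{k+1}=\chi_k-\gamma G_k^v+\gamma\xi_k^v .$$

Since $\|\mathcal S_k^v\|_\infty\le3\max_{u\le k}\|v_u\|_\infty$, induction gives $\|\chi_k\|_\infty\le12ab$, $\|v_k\|_\infty\le4ab$ and $\|\xi^v_k\|_\infty\le16ab$.

Let $|\cdot|_4$ be the $L^4$ norm of a random variable. If $\mathbb E[Z\mid Y]=0$, expanding the fourth power gives

$$\mathbb E(Y+Z)^4\le\mathbb EY^4+8\,\mathbb EY^2Z^2+3\,\mathbb EZ^4\le\big(|Y|_4^2+4|Z|_4^2\big)^2.\tag{6}$$

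*Step 1: the table lags by about $r$.* Let $Y_{k,i}=x_k-x_{t_i^k}$. Then $Y_{1,i}=-r/(\gamma n)$ and

$$Y_{k+1,i}=\mathbf 1\{j_k\ne i\}Y_{k,i}-x_k/K+\gamma(1-\delta)\xi_k^x .$$

We claim that $|x_k|_4\le2x_0$ and $|Y_{k,i}|_4\le16r$ for $k\le K$. Suppose this holds up to $k$. Then $|\xi^x_k|_4\le2(16r+2b)\le36r$, so $4\gamma^2|\xi_k^x|_4^2\le3r^2/n$. Using (6) and $x_0/K=r/n$,

$$|x_{k+1}|_4^2\le x_0^2+\frac{3Kr^2}n\le4x_0^2,\qquad|Y_{k+1,i}|_4^2\le\Big(16r-\frac{4r}n+\frac{2r}n\Big)^2+\frac{3r^2}n\le(16r)^2 .$$

This proves the claim. Also $\mathbb Ex_k\ge x_0/4$ for $k\le K$. Taking means in the recursion gives

$$-\mathbb EY_{k,i}\ge\tfrac r4\big(1-(1-\tfrac1n)^{k-1}\big)\ge r/20\qquad\text{for }k\ge n/3 .$$

*Step 2: the noise in each group has size $\gamma r$.* Coordinate $l$ of $\xi_k^\eta$ is the conditionally centered version of

$$\mathbf 1\{l(i)=l\}\big(\sigma_iY_{k,i}+\eta_{k,l}-\eta_{t_i^k,l}\big),\qquad i=i_k .$$

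For fixed $i$ in group $l$, the bracket has $L^4$ norm at most $18r$. If $c_1\le1/80$ and $k\ge n/3$, its mean has absolute value at least $r/40$. By (4), $\mathbb E(\xi^\eta_{k,l})^2\ge c\gamma r^2$ for such $k$. Summing the last $\lceil1/\gamma\rceil$ increments gives $\mathbb E(N^\eta_{k,l})^2\ge c\gamma^2r^2$ for $k\ge2n/3$.

By the first inequality in (6) and $\pi\le\gamma$, the fourth moments $f_k=\mathbb E(N^\eta_{k,l})^4$ satisfy

$$f_{k+1}\le qf_k+C\gamma^3r^2\sqrt{f_k}+C\gamma^5r^4 .$$

Induction gives $f_k\le C\gamma^4r^4$. Hölder's inequality, in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$, now yields

$$\mathbb E|N^\eta_{k,l}|\ge c_2\gamma r\quad(2n/3\le k\le K),\qquad\qquad\mathbb E\|N_k^\eta\|^2\le C\gamma r^2\quad(k\le K),$$

where $c_2$ does not depend on $c_1$.

*Step 3: the M-step follows the noise.* The vector $\eta_k$ maximizes its inner product with $N_k^\eta+m_k^\eta+a\chi_k$, up to the tie-breaking perturbation. Moreover,

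$$\|m_k^\eta+a\chi_k\|_\infty\le\gamma b+12a^2b\le13c_1\gamma r .$$

Choose $c_1\le c_2/100$. For $k\ge2n/3$ and a small enough perturbation, it follows that

$$\mathbb E\langle N^\eta_k,\eta_k\rangle\ge pb(c_2-27c_1)\gamma r\ge c_2br/2.\tag{7}$$

*Step 4: this forces a large gradient.* Put $\Gamma_k=\mathbb E\langle N_k^\eta,\chi_k\rangle$ and $g_k=\mathbb E[\|N_k^\eta\|\,\|G_k^v\|]$. Then $\Gamma_1=0$ and

$$\Gamma_{k+1}=q\Gamma_k-q\gamma\,\mathbb E\langle N^\eta_k,G_k^v\rangle+\gamma^2\,\mathbb E\langle\xi^\eta_k,\xi_k^v\rangle .$$

We have $\mathbb E\|\xi_k^\eta\|_1\le36r$ and $\|\xi_k^v\|_\infty\le16ab$. Hence $\sum_{k\le K}|\Gamma_k|\le\sum_{k\le K}g_k+CK\gamma abr$.

Now use $a\eta_k=\frac34\chi_k-G_k^v$ and sum (7) over $2n/3\le k\le K$:

$$cKabr\le2\sum_{k\le K}g_k+CK\gamma abr .$$

The last term is absorbed, because $\gamma\le n^{-1/2}$ and $n$ is large. By Cauchy–Schwarz, $\sum_kg_k\le CKr\sqrt{\gamma\mathcal R_K}$. Therefore

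$$\mathcal R_K\ge ca^2b^2/\gamma\ge c\min\{D^2,D\gamma n/\sqrt K\}.\qquad∎$$

## H Proof of Proposition 4

The condition $n\ge C\log^4(eK)$ ensures that $\gamma\ell^2\le0.1$ and $\ell\le n/100$. We add tie-breaking terms in $[0,\gamma\rho^2\ell^3]$ to the costs $c_P$.

*Constants.* The slopes satisfy $\|\theta^P\|\le\rho\ell+\beta\sqrt M\le D$, and $\upsilon=1/100$. The domain of $F^*$ consists of the points $\theta=\theta'+\theta''$ with $\theta'\in\operatorname{conv}\{\theta^P\}$ and $\|\theta''\|_\infty\le0.03\rho$.

For $\omega=(P,i)$, let $\lambda_\omega=\partial A_i/\partial\eta_\omega=\partial A_i/\partial x_P$. The latent variable of this cell has posterior mean $\rho\lambda_\omega$. Near $\operatorname{dom}F^*$ we have $0<\lambda_\omega\le1.1\rho$, so $\nabla^2A_i\preceq3I$. The divergence between Bernoulli laws with means $\alpha,\alpha'$ is at least $(\alpha-\alpha')^2/(2\max\{\alpha,\alpha'\})$. This gives HE with $L=3$.

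Up to a constant, $\mathcal L(\theta)=[F^*(\theta)-\langle\hat s_0,\theta\rangle]-e(\theta;\theta_0)$. The bracket is at most $1$ at $\theta_0$. At any $\theta$, it is at least $50\|\theta''\|^2$ for some decomposition as above. Also

$$e(\theta;\theta_0)\le\tfrac32\|\theta-\theta_0\|^2\le12D^2+3\|\theta''\|^2 .$$

Hence $\Delta\le13$.

*Notation.* Let

$$X_k=\hat s_k-\hat s_0=\sum_{1\le u<k}w_{ku}(\mathcal S_u-\hat s_0).$$

The bound on $\lambda_\omega$ gives $\|X_k\|_\infty\le2.2\rho$. So $\theta_k=\theta^{P_k}+X_k/100$ for the maximizing label $P_k$. Set $P_0=*$. For $k\ge1$ we have $P_k\ne*$, because the cost $c_*$ makes the empty set a better label.

Call $\lambda_{(P,i)}(\theta_k)$ *active* if $P=P_k$. No label contains its own cells, so active values lie in $[0.9\rho,1.1\rho]$. All other values are at most $1.1\rho e^{-\ell}\le\gamma\rho/1000$. The coordinate of $\mathcal S_u$ at the cell $\omega=(P,i)$ is

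$$\mathcal S_u(\omega)=\tfrac1n\lambda_\omega(\theta_{t_i^u})+\mathbf 1\{i_u=i\}\lambda_\omega(\theta_u)-\mathbf 1\{i_u=i\}\lambda_\omega(\theta_{t_i^u}),\tag{8}$$

and its coordinate $x_P$ is the sum of (8) over $i$. For $P\neq *$, the inactive terms and $\hat s_0$ together contribute at most $0.003\gamma\rho$, in absolute value, to either coordinate of $X_k$.

*Step 1: a likely event.* Call step $u\ge1$ *good* if $i=i_u$ and $t=t_i^u$ satisfy:

- $i_{u'}\ne i$ for all $u-n/2<u'<u$;
- $t\ge u-n/4$, and either $t=0$ or $t<u-\ell$.

Let $\Omega$ be the event that both of the following hold:

1. Every $\ell$ consecutive steps in $\{1,\dots,K\}$ include a good step.
2. Every entry stored at a step $t\le K$ stays in the table for at most $n\ell$ steps, and is drawn as $i_u$ at most $\ell$ times during that period.

Property 2 fails with probability at most $K(e^{-\ell}+2^{-\ell})$. Indeed, the next time a given index appears, it appears as a refresh with probability at least $1/2$.

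For property 1, count the values of $i_u$ that would make step $u$ good, given the past. If $u\le n/4$, there are at least $n-2u\ge n/2$ of them. If $u>n/4$, a given value qualifies with probability at least $(1-e^{-1/5})\cdot0.9\cdot0.5>0.08$. The count depends on at most $n$ independent indices, each of which changes it by at most $2$. By McDiarmid's inequality, it is at least $n/20$ except with probability $e^{-cn}$. So property 1 fails with probability at most $K(e^{-cn}+0.95^\ell)$.

For $C_0$ large, $\mathbb P(\Omega)\ge1-1/K$. We work on $\Omega$ and prove the following statement by induction on $k\le K$:

$$\text{for }1\le u\le u'\le k:\qquad P_{u'}\in\mathcal P_{u'},\quad\text{and}\quad P_u=P_{u'}\ \Rightarrow\ u'-u<\ell.\tag{9}$$

Assume (9) for $k-1$. Then Steps 2 and 3 below apply at time $k$ and at all earlier times.

*Step 2: label coordinates are small.* A label $P\ne*$ has occurred at most $\ell$ times before time $k$. By property 2 and (8), each occurrence contributes at most $1.1\rho(\ell+1+\ell)$ in total absolute value to the coordinates $x_P$ of the $\mathcal S_u$. Hence

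$$|X_k(x_P)|\le3\gamma\rho\ell^2.\tag{10}$$

*Step 3: the M-step collects the negative cells.* Among labels $P\ne*$, the label $P_k$ maximizes

$$-\beta\sum_{\omega\in P}\big(X_k(\omega)+0.2\gamma\rho\big)+\rho\ell X_k(x_P)-(\text{tie-breaking term}).$$

By (10), the last two terms vary by at most $7\gamma\rho^2\ell^3=0.07\beta\gamma\rho$ between labels. Comparing $P_k$ with a label that has one cell removed, we get

$$X_k(\omega)\ge-0.1\gamma\rho\quad\Longrightarrow\quad\omega\notin P_k.\tag{11}$$

In particular, $P_k$ contains only cells of $P_0,\dots,P_{k-1}$, so $P_k\in\mathcal P_k$.

At each step, the negative term of (8) is active for exactly one cell. The weighted sum of these active terms is therefore at most $1.1\rho$. By (11), $P_k$ has at most $12/\gamma$ cells besides the $n$ cells of $*$, so $|P_k|<M$. We can thus compare $P_k$ with a label that has one cell added. For $\omega\in\mathcal P_{K-1}\times[n]$, this gives

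$$X_k(\omega)\le-0.3\gamma\rho\quad\Longrightarrow\quad\omega\in P_k.\tag{12}$$

*Step 4: a good step forces a new label.* If $k\le\ell$, nothing remains to prove. Otherwise take a good step $u\in[k-\ell,k-1]$. Put $i=i_u$, $t=t_i^u$ and $\omega=(P_t,i)$. We claim that

$$X_{u'}(\omega)\ge-0.1\gamma\rho\ \text{ for }1\le u'\le u,\qquad X_k(\omega)\le-0.3\gamma\rho.\tag{13}$$

Suppose first that $t\ge1$. By (9), all occurrences of $P_t$ before time $k$ lie in $(t-\ell,t+\ell)\subset(u-n/2,u)$. Index $i$ is not drawn in the latter interval. So the second term of (8) is never active before time $k$, and the third term is first active at step $u$. This proves the first half of (13).

The first term of (8) is active during at most $n/4+2\ell\le n/3$ steps before $k$. Also $w_{ku}\ge0.9\gamma$. Hence

$$X_k(\omega)\le\gamma\rho\,(1.1/3-0.81+0.003)\le-0.3\gamma\rho .$$

Suppose next that $t=0$. Then $u\le n/4$, index $i$ has not been drawn before step $u$, and its entry is still $s_i(\theta_0)$. So $\mathcal S_{u'}(\omega)-\hat s_0(\omega)$ is zero for $u'<u$. It is at most $-0.8\rho$ for $u'=u$, and at most $\gamma\rho/1000$ afterwards. Again (13) holds.

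By (11)–(13), the cell $\omega$ belongs to $P_k$ and to none of $P_1,\dots,P_u$. Since $u\ge k-\ell$, this completes the induction.

*Step 5: the gradient.* By (10), the coordinate $x_{P_k}$ of $\hat s_k$ is at most $0.31\rho$. The same coordinate of $\bar s(\theta_k)$ is an average of active values, so it is at least $0.9\rho$. Thus $\|G_k\|\ge\rho/2$ on $\Omega$ for all $1\le k\le K$. Finally,

$$\rho^2\ge\frac{cD^2\min\{\gamma,1/n\}}{\log^6K},$$

and Lemma 3 transfers the bound to a regular model. ∎
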